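# Universality of Saturated Non-Horn Clauses over Linear Integer Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bromberger, Leutgeb and Weidenbach showed that a finite satisfiable set of constrained Horn clauses, saturated by ordered resolution under a predicate-based ordering, has a least model definable in linear arithmetic. They left the non-Horn case open. We settle it for linear integer arithmetic, keeping their ordering and resolution rule, adding factoring, and using no selection. Up to auxiliary predicates, the model classes of finite satisfiable saturated sets are exactly the nonempty effectively closed classes. In particular, one such set has no computable model. Saturation of our sets is witnessed by a decidable criterion that does not depend on the well-order chosen for the integers. With at most two predicate symbols, a computable model always exists.

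## 1 Introduction

Function-free clauses with linear arithmetic constraints are a common language for verification problems. When ordered resolution saturates such a clause set without deriving a contradiction, the set has a model [1]. To understand why the proof attempt failed, one would like to extract a model and query it.

Bromberger, Leutgeb and Weidenbach [2] achieve this for Horn clauses. They order literals first by predicate and sign, and compute from a finite saturated set one arithmetic formula per predicate that describes the least model. As a challenge, they propose dropping the Horn restriction. They suggest that a finer treatment of clauses with several maximal literals, or backtracking, may lead to a construction.

We show that over the integers no such construction exists, whatever representation of models is used. Our main result (Theorem 21) is that every satisfiable recursively enumerable (r.e.) set of ground clauses over a finite signature has the same models, up to auxiliary predicates, as a finite saturated clause set. Thus saturation guarantees nothing about the models beyond their existence. A saturated set can force a predicate to be the graph of multiplication, or to code a complete consistent extension of Peano arithmetic. The result does not rely on the undecidability of redundancy, since our sets pass a decidable saturation test.

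Models have been extracted from saturated sets in several other settings, by Peltier [12], by Horbach and Weidenbach [8], and recently for unit equations [9] and for symbolic execution of Horn clauses [16]. Horbach and Weidenbach note that evaluation in the minimal model of a saturated first-order set is undecidable in general. That statement concerns one distinguished model. Without saturation, our fragment is undecidable [3, 7], and Hanf's tilings [6] give satisfiable clause sets with no computable model. Marek, Nerode and Remmel [11] prove a representation theorem of a similar kind to ours for stable models of logic programs. We know of no published lower bound that applies to all models of a set saturated in the calculus of [2].

The difficulty is that saturation in this calculus rules out the usual encodings of computations. A model can be built one predicate at a time, greedily making atoms false *in any order* (Proposition 5). A simulated computation must therefore survive arbitrary earlier guesses about its future steps. We first use problems with enough slack for the greedy process to force an approximate binary notation. The key step then turns approximate information into exact information. We descend two binary trees at the same speed, under an invariant that leaves an exact step available whatever has been guessed. This yields addition on digit positions, and from it all of arithmetic.

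Section 2 fixes the calculus and proves the positive results. Section 3 contains the construction, and ends with its consequences for the model building postulates of Fermüller and Leitsch [4]. Section 4 concludes.

## 2 Preliminaries and Notation

### 2.1 Clauses, Ordering and Saturation

We follow [2], with linear integer arithmetic (LIA) as the background theory. A *clause* has the form $\Lambda\parallel C$. Here $\Lambda$ is a conjunction of linear atoms over $\le,<,\approx,\not\approx,>,\ge$, and $C$ is a multiset of first-order literals whose arguments are variables. We write $\square$ for any clause with $C$ empty and $\Lambda$ satisfiable. An *interpretation* assigns to each predicate a relation on $\mathbb Z$. It is *computable* if these relations are decidable.

An *instance* of $\Lambda\parallel C$ is a ground clause $C\beta$, where $\beta$ assigns integers to all variables of the clause and satisfies $\Lambda$. It is an instance *over* $V\subseteq\mathbb Z$ if all values of $\beta$ lie in $V$. We write $N[V]$ for the set of instances over $V$ of the clauses in $N$.

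A total order on the predicates induces an order on *signed predicates*:
$$P_1\prec\neg P_1\prec P_2\prec\neg P_2\prec\cdots .$$
Ground literals are compared by signed predicate, and then lexicographically by their arguments, using some well-order on $\mathbb Z$. Constraint literals are smaller than first-order literals. Clauses are compared by the multiset extension.

By [2, Definition 2], a literal is *maximal* in $C$ if it is maximal under some grounding of $C$. A grounding may send all variables to the same number. Hence the maximal literals are exactly those with the largest signed predicate. The inference rules are
$$\frac{\Lambda_1\parallel C_1\lor A\qquad \Lambda_2\parallel C_2\lor\neg A'}{(\Lambda_1,\Lambda_2\parallel C_1\lor C_2)\sigma}
\qquad\qquad
\frac{\Lambda\parallel C\lor A\lor A'}{(\Lambda\parallel C\lor A)\sigma}$$
where $\sigma=\operatorname{mgu}(A,A')$ and the displayed literals are maximal in their premises. The first is the resolution rule of [2]. The second is positive factoring, which never applies to Horn clauses.

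**Definition 1 (Saturation).** A clause is *redundant* for $N$ if each of its groundings follows from smaller groundings of clauses in $N$. The set $N$ is *saturated* if every conclusion of an inference from $N$ is redundant or belongs to $N$ up to renaming.

Saturation has the following consequence.

$(\ast)$ If an instance $R$ of a conclusion is false in an interpretation, then so is some instance $D\preceq R$ of $N$.

### 2.2 Local Saturation

Our clause sets will be saturated in a stronger sense. Compare ground literals by their signed predicates alone, and let $\lhd$ be the multiset extension of this strict partial order.

**Definition 2 (Local Saturation).** A clause $\Lambda\parallel C$ is *locally redundant* for $N$ if each instance $C\beta$ follows from $\{D\in N[V]\mid D\lhd C\beta\}$, where $V$ is the set of values of $\beta$. The set $N$ is *locally saturated* if every conclusion of an inference from $N$ is locally redundant or belongs to $N$ up to renaming.

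**Proposition 3.** *A locally saturated set is saturated for every well-order on $\mathbb Z$. Local saturation of finite sets is decidable.*

*Proof.* If $D\lhd C\beta$, then $D\prec C\beta$ for every well-order, whatever constraints are attached. Groundings with a false constraint are valid. This proves the first claim.

For the second, there are finitely many conclusions. Fix one, with variables $\vec z$. Every member of $N[V]$ arises by mapping the variables of a clause of $N$ into $\vec z$ and applying $\beta$. There are finitely many such maps. Whether the required entailment holds therefore depends only on which of the resulting constraints, and which equations between the $\vec z$, are true under $\beta$. Each combination of truth values needs one LIA satisfiability test and one propositional test. ∎

### 2.3 Formulas and Classes of Interpretations

A *bounded formula* is built from arithmetic atoms and first-order atoms, with linear terms as arguments, by Boolean connectives and quantifiers $\exists z<t$ and $\forall z<t$. These range over $0\le z<t$, where $t$ is a linear term not containing $z$.

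A *$\Sigma$-formula* is built from bounded formulas by $\land$, $\lor$, bounded quantifiers, and existential quantifiers over $\mathbb N$. It is equivalent to a formula $\exists t\ge0.\,\alpha$ with $\alpha$ bounded: a true $\Sigma$-formula needs only finitely many witnesses, so all its unbounded quantifiers can be bounded by $t$.

**Definition 4 (Effectively Closed Class).** Let $\Pi$ be a finite set of predicates. A class of interpretations of $\Pi$ is *effectively closed*, or $\Pi^0_1$, if it is the class of models of an r.e. set of ground clauses. The *$\Pi$-models* of a clause set are the restrictions of its models to $\Pi$.

### 2.4 Supported Interpretations

An instance is *$P$-positive* if its largest signed predicate is $P$. An interpretation is *supported* for $N$ if two conditions hold for every $P$: all $P$-positive instances of $N$ are true, and making any one true $P$-atom false falsifies such an instance.

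Supported interpretations exist. Treat the predicates in increasing order. Start with all $P$-atoms true, run through them in any enumeration, and make an atom false whenever all $P$-positive instances remain true. The next proof is the usual completeness argument [1], adapted to the present ordering.

**Proposition 5.** *If $N$ is saturated and $\square\notin N$, then every supported interpretation $\mathcal I$ is a model of $N$.*

*Proof.* Suppose not, and let $C$ be the least false instance. Its largest literal is negative, say $\neg A$ with $A=P(\vec a)$. Let $\mathcal J$ be $\mathcal I$ with $A$ made false. Some $P$-positive instance is false in $\mathcal J$. So the least instance $D$ that is false in $\mathcal J$ has no signed predicate above $P$.

Then $D\prec C$, so $D$ is true in $\mathcal I$, and hence $D=D'\lor A$. If $A$ occurred in $D'$, factoring and $(\ast)$ would contradict the choice of $D$. Thus $D'$ is false in $\mathcal I$. The resolvent of $D$ and $C$ on $A$ is then false in $\mathcal I$ and smaller than $C$. By $(\ast)$, this contradicts the choice of $C$. ∎

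This freedom already excludes small counterexamples.

**Proposition 6.** *A finite saturated set $N$ with $\square\notin N$ and at most two predicates has a computable model.*

*Proof.* Let the predicates be $P\prec Q$. Call a finite set $F$ of $P$-atoms *admissible* if no $P$-positive instance has all its atoms in $F$. Such an $F$ *refutes* the literal $A$ if $A\in F$, and refutes $\neg A$ if $F\cup\{A\}$ is not admissible.

We maintain an admissible $F$ and a finite set $H$ of $Q$-atoms, both initially empty. The invariant is that no admissible $F'\supseteq F$ refutes all $P$-literals of a $Q$-positive instance whose $Q$-atoms lie in $H$. Enlarging $F$ preserves it. If it fails, there is a witness $F'$ with at most $w^2$ new atoms, where $w$ is the largest clause length. So the invariant is a Presburger sentence, and hence decidable.

Run through all ground atoms. Add a $P$-atom to $F$ if the result is admissible. Add a $Q$-atom to $H$ if the invariant survives. Otherwise leave $H$ unchanged and replace $F$ by a witness $F'$ to the failure.

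Let the false atoms be those that ever enter $F$ or $H$. The value of an atom is settled when it is processed, so this interpretation is computable. A $P$-literal is false exactly if it is eventually refuted. Admissibility and the invariant therefore make all $P$-positive and $Q$-positive instances true. Each true atom is supported by the instance that prevented its addition. Proposition 5 applies. ∎

## 3 Clause Set Construction

In this section $N$ is finite and locally saturated. An *extension* of $N$ is a finite locally saturated set $N'\supseteq N$, with its new predicates ordered above the old ones, such that every model of $N$ expands to a model of $N'$. We start from the empty set and take finitely many extensions, so all our sets are satisfiable. Every step is effective.

### 3.1 Layers

Let $P$ be a new predicate of arity $k$. We write $[\vec x]$ for the literal $\neg P(\vec x)$, and read it as "$\vec x$ is chosen".

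**Definition 7 (Layer).** A *rule* is a universally closed formula
$$\gamma\land[\vec x_1]\land\dots\land[\vec x_r]\ \to\ [\vec y_1]\lor\dots\lor[\vec y_s]\qquad(r+s\ge1).$$
The *condition* $\gamma$ is a quantifier-free formula over arithmetic and the predicates of $N$, and all arguments of first-order predicates are variables. The $\vec x_i$ form the *body*, and the $\vec y_j$ are the *options*. A rule is a *conflict* if $s=0$ and a *demand* otherwise. A *layer* is a finite set of rules.

A term written inside a tuple abbreviates a new variable, equated to that term in $\gamma$.

**Definition 8 (Safe Layer).** Let $\mathcal J$ interpret the predicates of $N$, and let $V\subseteq\mathbb Z$. A grounding of a rule with values in $V$ is *active* if its condition holds in $\mathcal J$. A set $F\subseteq V^k$ is *free* if it does not contain the body of an active conflict.

The layer is *extensible for $(\mathcal J,V)$* if, whenever a free set $F$ contains the body of an active demand, $F\cup\{\vec b\}$ is free for some option $\vec b$ of that demand. It is *safe* over $N$ if it is extensible for all $(\mathcal J,V)$ with $V$ finite and $\mathcal J\models N[V]$.

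**Example 9.** Take the conflict $[x]\land[x+1]\to\bot$. With the demand $[x-1]\lor[x]\lor[x+1]$ the layer is safe: if $x$ cannot be added to $F$, then a neighbor of $x$ is already in $F$. With the demand $[x]\lor[x+1]$, which would force exact alternation, it is not safe. The free set $\{x-1,x+2\}$ blocks both options.

**Proposition 10 (Saturating a Layer).** *If a layer is safe over $N$, then $N$ has an extension equivalent to $N$ together with the rules and a unit clause $\neg Z$, where $Z$ is a new nullary predicate.*

*Proof.* Put $Z$ above the old predicates and $P$ above $Z$. Turn each rule into clauses using a disjunctive normal form of its condition. Add constraints $x\approx x$ so that every variable of the rule occurs in each constraint. Add the literal $Z$ to each demand clause. In a conflict clause the $P$-atoms are maximal, and in a demand clause the $\neg P$-literals are.

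Let $N^+$ be the closure of the conflict clauses under factoring. Let $N^-$ consist of the demand clauses and all their iterated resolvents with $N^+$ that still contain a $\neg P$-literal. Both sets are finite up to renaming, because each factoring step removes a literal and each resolution step removes a $\neg P$-literal. Put
$$N'=N\cup\{\neg Z\}\cup N^+\cup N^-.$$
This set has the stated models.

*Local saturation.* The literal $Z$ is maximal in no clause of $N'$. So the only new conclusions outside $N'$ arise by resolving away all options of a demand clause. Let $R$ be an instance of such a conclusion, and let $V$ be the set of values of its grounding. Suppose that $\mathcal J$ falsifies $R$ but satisfies every $D\in N'[V]$ with $D\lhd R$. Since $R$ contains $Z$, we have $\mathcal J\models N[V]$.

Let $F=\{\vec a\mid P(\vec a)\text{ occurs in }R\}$. We claim that $F$ is free. Otherwise, by closure under factoring, some $D\in N^+[V]$ is false in $\mathcal J$ and has pairwise distinct $P$-atoms, all occurring in $R$. Its other literals are below $Z$. Thus $D\lhd R$, a contradiction.

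Inferences retain constraints, so the grounding of $R$ induces groundings over $V$ of the demand and the conflicts from which $R$ was derived. They are all active, since $R$ is false. The body of the demand lies in $F$. For each option $\vec b$, the conflict resolved against it has its body in $F\cup\{\vec b\}$. This contradicts safety.

*Expansion of models.* Let $\mathcal I\models N$, and choose a maximal set $F$ that is free for $(\mathcal I,\mathbb Z)$. Suppose an active demand has its body in $F$ but no option in $F$. By maximality, each option completes an active conflict with members of $F$. Let $V$ collect the values of these finitely many groundings. Then $F\cap V^k$ contradicts safety. So all rules hold if the chosen tuples are exactly those in $F$. ∎

The first use of layers is to give names to formulas.

**Proposition 11 (Naming).** *For every bounded formula $\varphi$ there are an extension $N'$ and an atom $B$, with free variables of $\varphi$ as arguments, such that $N'\models B\leftrightarrow\varphi$.*

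*Suppose moreover that $\varphi$ is $\exists w_1<y\cdots\exists w_m<y.\,\omega$, where $\omega$ is quantifier-free and has only variables as arguments of first-order predicates. Then every $\mathcal J\models N'[V]$ satisfies, for all values in $V$,*
$$0\le w_1,\dots,w_m<y\ \land\ \omega\ \to\ B.\tag{1}$$

*Proof.* For quantifier-free $\varphi(\vec x)$, use the layer
$$\varphi\land[\vec x]\to\bot,\qquad\neg\varphi\to[\vec x].$$
Argument terms in $\varphi$ are replaced by new variables, whose defining equations are conjoined to both conditions. A demanded tuple is in no active conflict, so the layer is safe. It forces $P(\vec x)\leftrightarrow\varphi$.

For $\exists z<y.\,Q(\vec x,z)$, use
$$\begin{aligned}
0\le z<y\land Q(\vec x,z)\land[\vec x,y]&\to\bot,\\
y\le0&\to[\vec x,y],\\
\neg Q(\vec x,y)\land[\vec x,y]&\to[\vec x,y+1].
\end{aligned}$$
A tuple with $y\le0$ is in no active conflict. If $(\vec x,y)$ is in none and $Q(\vec x,y)$ is false, then $(\vec x,y+1)$ is in none. So the layer is safe. By induction on $y$, it forces $P(\vec x,y)\leftrightarrow\exists z<y.\,Q(\vec x,z)$.

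The first claim follows by induction on $\varphi$. For the second, name $\omega$ and then each quantifier in turn, with a separate bound variable for each. Let $B$ be the last atom with all bounds set to $y$. Chaining the conflicts of these layers gives (1), using only values in $V$. ∎

The next layer uses Rosser's comparison of witnesses [14].

**Proposition 12 (Separation).** *Let $\varphi_0(\vec x)$ and $\varphi_1(\vec x)$ be $\Sigma$-formulas that define disjoint relations in every model of $N$. There is an extension $N'$ with a new predicate $P$ and the following property. For each $\mathcal I\models N$, the values of $P$ in the expansions of $\mathcal I$ to models of $N'$ are exactly the relations that contain all tuples satisfying $\varphi_1$ and none satisfying $\varphi_0$.*

*Proof.* Write $\varphi_a$ as $\exists t\ge0.\,\alpha_a$ with $\alpha_a$ bounded. Name $\alpha_a$ by $A_a(\vec x,t)$, and name $\exists s<t.\,A_a(\vec x,s)$ by $B_a(\vec x,t)$. Put
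$$\gamma_a:=t\ge0\land A_a(\vec x,t)\land\neg A_{1-a}(\vec x,t)\land\neg B_{1-a}(\vec x,t).$$
Take the layer consisting of $\gamma_1\land[\vec x]\to\bot$ and $\gamma_0\to[\vec x]$.

The conditions $\gamma_1(\vec a,t)$ and $\gamma_0(\vec a,t')$ cannot both hold over $V$. This is immediate if $t=t'$, and follows from (1) otherwise. So the layer is safe. In a model, disjointness makes $\exists t.\,\gamma_a$ equivalent to $\varphi_a$. The rules therefore say exactly what is claimed. ∎

Safety refers to interpretations that satisfy only finitely many instances. For rules of a special shape it suffices to reason about models.

In a *bounded layer*, conditions may be bounded formulas. The tuples of each rule have the form $(n,\vec z_1),\dots,(n,\vec z_m)$, where $n$ and the entries of the $\vec z_i$ are pairwise distinct variables, and the rule has no other free variables. Its condition has a conjunct $0\le z<n$ for each entry $z$ of the $\vec z_i$.

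**Proposition 13.** *If a bounded layer is extensible for $(\mathcal I,\mathbb Z)$ for every model $\mathcal I$ of $N$, then $N$ has an extension all of whose models satisfy the rules.*

*Proof.* Name the conditions, keeping the range conjuncts explicit. Let $r$ bound the size of conflict bodies. For a demand with $s$ options, take $rs$ further tuples $(n,\vec w_i)$ with new variables $\vec w_i$. Let $\omega$ state the following: the body, together with some of these further tuples, forms a free set that ceases to be free when any one option is added.

Conflicts have no variables outside their tuples. So $\omega$ is a Boolean combination of their conditions, with variables substituted for variables. Name $\exists\vec w<n.\,\omega$ by $B$, and add $\neg B$ to the condition of the demand. Do this for every demand. In a model, extensibility makes $B$ false whenever the original condition holds. Hence the modified rules imply the original ones.

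We check that the modified layer is safe. Suppose a free set $F$ contains the body of an active demand and blocks all its options. Pick one blocking conflict per option. Each contains that option, so its tuples share the value of $n$ and have their other entries in $[0,n)$. At most $rs$ members of $F$ occur in these conflicts. Use them as the $(n,\vec w_i)$, filling unused places with an option. Then $\omega$ holds, so $B$ holds by (1). This contradicts activity. Now apply Proposition 10. ∎

### 3.2 Approximate Digits

We first force sets whose gaps are known up to a constant factor.

**Proposition 14 (Spacing).** *There are an extension $N_1$ of the empty set and bounded formulas that define, in every model of $N_1$,*

1. *an infinite set $L=\{b_0<b_1<\cdots\}$ with $b_0=1$ and $6b_j\le b_{j+1}\le36b_j$;*
2. *for each parameter $b\ge1$, an infinite set $E_b$ with least element $0$ and all gaps in $[2b,4b]$.*

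*Proof.* For $L$, let $c_0=1$ and $g(c)=6c$. For $E_b$, let $c_0=0$ and $g(c)=c+2b$; in this case all tuples carry the extra entry $b$, and all rules have the extra condition $b\ge1$. In both cases $g$ is increasing, and $g(c)>c$ for $c\ge c_0$.

A pair $(c,x)$ will assert that $c$ is a marker and that the next marker lies in $[x,g(g(c))]$. Call it *legal* if
$$\big(c=c_0\ \text{ or }\ c\ge g(c_0)\big)\quad\text{and}\quad g(c)\le x\le g(g(c)).$$
Say that it *allows* $d$ if $x\le d\le g(g(c))$ or $d\ge g(x)$. The layer is
$$\begin{aligned}
(c,x)\text{ is not legal}\ \land\ [c,x]&\to\bot,\\
c<d\ \land\ (c,x)\text{ does not allow }d\ \land\ [c,x]\land[d,y]&\to\bot,\\
\top&\to[c_0,g(c_0)],\\
[c,x]&\to[c,x+1]\lor[x,g(x)].
\end{aligned}$$

Let $F$ be free, and call the first entries of its pairs *markers*. If $(c,x)\in F$, then every marker $d>c$ satisfies $d\ge x\ge g(c)$. Also, a legal pair $(c,g(c))$ allows every $d\ge g(c)$. In particular, $(c_0,g(c_0))$ can be added to $F$. For the last demand, let $(c,x)\in F$. We distinguish three cases.

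1. *Some $(c,x')\in F$ has $x'>x$.* Then $(c,x+1)$ is legal and allows everything that $(c,x')$ allows. Adding it creates no new marker, so the set stays free.

2. *Some marker $d$ satisfies $x<d<g(x)$.* Since $(c,x)$ allows $d$, we have $d\le g(g(c))$, so $(c,x+1)$ is legal. The number $x$ is not a marker, since $d<g(x)$. Thus each marker $e>c$ satisfies either $x+1\le e\le d$ or $e\ge g(d)\ge g(x+1)$. So $(c,x+1)$ allows $e$ and can be added.

3. *Neither holds.* The pair $(x,g(x))$ is legal and allows all markers above $x$. Let $(c',x')\in F$ with $c'<x$, so that $c'\le c$. If $c'=c$, then $x'\le x\le g(g(c))$. If $c'<c$, then $x\ge g(c)\ge g(x')$. Either way $(c',x')$ allows $x$, so $(x,g(x))$ can be added.

Thus the layer is safe. In a model, $c_0$ is the least marker. Given a marker $c$, take the largest $x$ with $(c,x)$ chosen. The last demand makes $x$ a marker. Hence the next marker after $c$ lies in $[g(c),g(g(c))]$. The markers are defined by $\exists x<g(g(c))+1.\,[c,x]$. ∎

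Fix a model of $N_1$. For $x\ge0$, let $\operatorname{bit}(x,b)=1$ if $E_b$ meets $(x-b,x]$, and $\operatorname{bit}(x,b)=0$ otherwise. This is expressed by a bounded formula. The digits depend on the model, but they always have two properties.

**Proposition 15.** *In every model of $N_1$:*

1. *For all $a_0,\dots,a_h\in\{0,1\}$, some $x\ge0$ has $\operatorname{bit}(x,b_j)=a_j$ for all $j\le h$.*
2. *If $0\le x<y\le m$, there are $i<144$ and $j$ with $b_j\le m$ such that $\operatorname{bit}(x+ib_j,b_{j+1})\ne\operatorname{bit}(y+ib_j,b_{j+1})$.*

*Proof.* (1) Any $6b$ consecutive natural numbers include an interval $[d,d+2b)$ with $d\in E_b$. The function $\operatorname{bit}(\cdot,b)$ is $1$ on its first half and $0$ on its second. Since $b_{j+1}\ge6b_j$, we can choose nested intervals of lengths $b_h,\dots,b_0$ with the prescribed digits.

(2) Choose $j$ with $b_j\le y-x<b_{j+1}$, and put $b=b_{j+1}$. Let $d$ be the least element of $E_b$ above $x$. Then $d-x\le4b\le144b_j$. Take the largest $i$ with $x+ib_j<d$, so that $0\le i<144$. The number $x+ib_j$ lies in $[d-b,d)$, where the digit is $0$. The number $y+ib_j$ lies in $[d,d+b)$, where it is $1$. ∎

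### 3.3 Exact Counting

We now want to certify that two binary strings, stored at different digit positions, have the same length. To do so, we demand that every chosen pair of strings be extended by one letter on each side. We cannot forbid pairs of unequal length, since equality of length is what we are trying to define. Instead we ensure that such pairs never block all four extensions.

Write $\varepsilon$ for the empty string, $\sqsubseteq$ for the prefix order, and $\sqcap$ for the longest common prefix, or *meet*. Extend $\sqsubseteq$ and $\sqcap$ componentwise to pairs. If $(u,v)\sqsubseteq(u',v')$, call $(u',v')$ *skew over* $(u,v)$ if exactly one of $|u'|=|u|+1$ and $|v'|=|v|+1$ holds.

**Definition 16 (Frame).** A set $G$ of pairs of binary strings is a *frame* if

- (F1) $G$ contains $(\varepsilon,\varepsilon)$ and is closed under $\sqcap$;
- (F2) $u\sqsubseteq u'\iff v\sqsubseteq v'$ for all $(u,v),(u',v')\in G$;
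- (F3) over each element of $G$, at most one element of $G$ is skew.

A set is *coherent* if it is contained in a frame.

**Example 17.** The set $\{(\varepsilon,\varepsilon),(000,0)\}$ is a frame. By (F2), none of $(0,0)$, $(0,1)$ and $(1,0)$ can be added, but $(1,1)$ can. The pair $(111,1)$ would block this last option too, and (F3) excludes it.

**Proposition 18.** *For a set $F$ of pairs, let $\hat F=\{(\varepsilon,\varepsilon)\}\cup\{e\sqcap e'\mid e,e'\in F\}$.*

1. *$F$ is coherent if and only if $\hat F$ satisfies (F2) and (F3). Hence $F$ is coherent if all its subsets of size at most six are.*
2. *If $F$ is coherent and $(u,v)\in F$, then $F\cup\{(ua,vb)\}$ is coherent for some $a,b\in\{0,1\}$.*

*Proof.* (1) A frame containing $F$ contains $\hat F$, and (F2) and (F3) pass to subsets. Conversely, suppose $\hat F$ satisfies them. The meet of finitely many strings is the meet of two of them. So the first components of $\hat F$ are closed under $\sqcap$, and so are the second components. By (F2), $\hat F$ is the graph of an order isomorphism between these two sets. It therefore preserves meets, which gives (F1). A violation of (F2) or (F3) involves at most three elements of $\hat F$, and hence at most six of $F$.

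(2) Let $G\supseteq F$ be a frame. It is a tree under $\sqsubseteq$, and by (F2) an element that is skew over another is its child. Two distinct children of $(u,v)$ have meet $(u,v)$. They thus differ in the letter after $u$, and also in the letter after $v$. So there are at most two children. We distinguish two cases.

- *There is at most one child.* Choose $a$ and $b$ so that no first component in $G$ extends $ua$ and no second component extends $vb$.
- *There are two children.* By (F3), one of them, $(u',v')$, is not skew over $(u,v)$. Choose $a,b$ with $ua\sqsubseteq u'$ and $vb\sqsubseteq v'$. If $(u',v')=(ua,vb)$, we are done. Otherwise both prefixes are proper.

Put $e=(ua,vb)$, and consider any $(s,t)\in G$. If we are in the second case and $(u',v')\sqsubseteq(s,t)$, then $(s,t)$ properly extends $e$ in both components. Otherwise $ua\not\sqsubseteq s$ and $vb\not\sqsubseteq t$. Then $e\sqcap(s,t)=(u,v)\sqcap(s,t)\in G$, and
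$$s\sqsubseteq ua\iff s\sqsubseteq u\iff t\sqsubseteq v\iff t\sqsubseteq vb.$$
So $G\cup\{e\}$ satisfies (F1) and (F2). In this tree, $e$ is a child of $(u,v)$ that is not skew over it, and $e$ has at most one child. There are no other new edges, so (F3) holds. ∎

**Proposition 19.** *There are an extension $N_2$ of $N_1$ and a $\Sigma$-formula that defines $\{(b_i,b_j,b_{i+j})\mid i,j\in\mathbb N\}$ in every model of $N_2$.*

*Proof.* For $i\le j$, let
$$\operatorname{str}(x,b_i,b_j)=\operatorname{bit}(x,b_i)\cdots\operatorname{bit}(x,b_{j-1}),$$
a string of length $j-i$. Call a tuple $(n,p,x,\ell,y,m)$ *well formed* if its last five entries lie in $[0,n)$, if $p,\ell,m\in L$, and if $p\le m$. It then *denotes* the pair
$$\big(\operatorname{str}(x,1,\ell),\ \operatorname{str}(y,p,m)\big).$$
Consider the following rules. Each applies only to well-formed tuples with the same $n$ and the same $p$.

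- Six tuples, not necessarily distinct, are in conflict if they denote an incoherent set.
- Every tuple denoting $(\varepsilon,\varepsilon)$ is chosen.
- If a tuple denoting $(u,v)$ is chosen, then so is one of any four tuples that denote $(u0,v0)$, $(u0,v1)$, $(u1,v0)$ and $(u1,v1)$, respectively.

Their conditions are bounded formulas. Indeed, $\operatorname{str}(x,p,\ell)\sqsubseteq\operatorname{str}(x',p,\ell')$ says that $\ell\le\ell'$ and that $x$ and $x'$ have the same digits at all $b\in L\cap[p,\ell)$. The second string is one letter longer if $\ell'$ is the successor of $\ell$ in $L$. All prefixes, and thus all meets, are obtained by lowering $\ell$. Incoherence is then expressed through Proposition 18(1).

So the rules form a bounded layer. In a model of $N_1$, a set of tuples is free exactly if, for each $n$ and $p$, its well-formed tuples denote a coherent set. Every frame contains $(\varepsilon,\varepsilon)$, so Proposition 18(2) shows that the layer is extensible. Proposition 13 gives $N_2$.

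Fix a model of $N_2$. Let $F_{n,p}$ be the coherent set denoted by the chosen well-formed tuples that begin with $n,p$. We claim that $i+j=k$ if and only if the following holds.

> Some chosen well-formed tuple $(n,b_i,x,b_j,y,b_k)$ denotes a pair $(u,v)$ such that every prefix of $u$ is a first component in $F_{n,b_i}$, and every prefix of $v$ is a second component in $F_{n,b_i}$.

This is a $\Sigma$-formula in $b_i,b_j,b_k$. If it holds, then by (F2) the set $F_{n,b_i}$ matches the prefixes of $u$ bijectively with those of $v$. Hence $j=|u|=|v|=k-i$.

Conversely, let $k=i+j$. By Proposition 15(1), for large $n$ every pair of strings of length at most $j$ is denoted by a well-formed tuple beginning with $n,b_i$. The demands then give a path of $j$ steps in $F_{n,b_i}$, starting at $(\varepsilon,\varepsilon)$ and adding one letter to each side in every step. A chosen tuple for its last pair is a witness. ∎

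The remaining arithmetic uses the classical definition of the squares by their differences, and of multiplication by squaring (cf. [13]). We must also pass from digit positions back to the integers themselves.

**Proposition 20.** *For every r.e. relation on $\mathbb Z$, one can compute a $\Sigma$-formula that defines it in every model of $N_2$.*

*Proof.* Call a relation $R$ on $\mathbb N$ *represented* if a single $\Sigma$-formula defines $\{(b_{i_1},\dots,b_{i_r})\mid R(i_1,\dots,i_r)\}$ in every model. We proceed in two steps.

*Step 1: every r.e. relation on $\mathbb N$ is represented.* The order and the constants $0$ and $1$ are represented, and so is addition, by Proposition 19. Represented relations are closed under $\land$, $\lor$, $\exists$ and bounded $\forall$, since $i\mapsto b_i$ is increasing. By Proposition 15(1), every finite set $Y\subseteq\mathbb N$ has the form $\{j<h\mid\operatorname{bit}(x,b_j)=1\}$. So we may quantify existentially over finite sets, with membership given by a bounded formula.

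Now $k=i^2$ holds if and only if there is a finite set $Y$ such that

- $0,1\in Y$;
- any three consecutive elements $p<q<r$ of $Y$ satisfy $p+r=2q+2$;
- $k$ and $k+2i+1$ are consecutive elements of $Y$.

Indeed, the first two conditions make $Y$ an initial segment of the squares. So squaring is represented. Multiplication follows from $2ij+i^2+j^2=(i+j)^2$. Every r.e. relation is effectively definable from $0$, $1$, and the graphs of addition and multiplication by $\land$, $\lor$, $\exists$ and bounded $\forall$ (see [5]). This completes the step.

*Step 2: the map $x\mapsto b_x$ has a $\Sigma$-definable graph.* For $0\le x\le m$, put
$$c_m(x)=\sum_{j:\,b_j\le m}\ \sum_{i<144}\operatorname{bit}(x+ib_j,b_{j+1})\,2^{144j+i}.$$
By Proposition 15(2), $c_m$ is injective on $[0,m]$.

The statement $k=c_m(x)$ is a $\Sigma$-formula in $m$, $x$ and $b_k$. To see this, let $b_h$ be the least element of $L$ above $m$. We state that $k<2^{144h}$, and that for all $j<h$ the 144 corresponding binary digits of $k$ have the required values. The conditions on the indices $k,h,j$ are decidable, so Step 1 applies to them. Each of the 144 terms $x+ib_j$ is linear.

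For $x\ge0$, we have $k=x$ if and only if there is a sequence $s_0,\dots,s_k$ with $s_0=c_x(0)$, $s_k=c_x(x)$, and
$$\forall j<k\ \exists z<x.\ \ s_j=c_x(z)\ \land\ s_{j+1}=c_x(z+1).$$
For by injectivity and induction, any such sequence has $j\le x$ and $s_j=c_x(j)$ for all $j\le k$. Code the sequence by a single index and decode it by Step 1. This gives a $\Sigma$-formula in $x$ and $b_k$.

Composing the two steps defines every r.e. relation on $\mathbb N$. For relations on $\mathbb Z$, write each integer as a difference of two natural numbers. ∎

### 3.4 Universality

It remains to select a path through a binary tree. We use the standard strategy of following the branch that survives longer (cf. [10, 15]).

**Theorem 21 (Universality).** *Let $K$ be a satisfiable r.e. set of ground clauses over a finite set $\Pi$ of predicates on $\mathbb Z$. From a program enumerating $K$, one can compute a finite LIA clause set $N$ and an order on its predicates such that $N$ is locally saturated and the $\Pi$-models of $N$ are exactly the models of $K$.*

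*Proof.* Adding an unconstrained unary predicate if necessary, enumerate the ground atoms over $\Pi$ computably and without repetition as $A_0,A_1,\dots$. Interpretations are then infinite binary sequences. Call a finite string *dead* if no model of $K$ extends it. By propositional compactness, the dead strings are r.e. Fix an enumeration of them without repetition.

For $a\in\{0,1\}$, let $W_a$ be the set of strings $\sigma$ such that $\sigma(1-a)$ is enumerated and $\sigma a$ is not enumerated before it. The sets $W_0$ and $W_1$ are r.e. and disjoint. Identify strings with natural numbers in length-lexicographic order. Propositions 20 and 12 give an extension $N_3$ of $N_2$ with a unary predicate $S$ whose values in models are exactly the sets satisfying
$$W_1\subseteq S,\qquad W_0\cap S=\emptyset.\tag{2}$$

Such a set determines a sequence $\pi_S$: after the prefix $\sigma$, the next letter is $1$ if $\sigma\in S$, and $0$ otherwise. We claim that these sequences are exactly the models of $K$.

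The empty string is not dead. Suppose that $\sigma$ is not dead but $\sigma(1-a)$ is. Then $\sigma a$ is not dead, so $\sigma\in W_a$, and $S$ selects $a$. Hence no prefix of $\pi_S$ is dead. Since each clause mentions finitely many atoms, $\pi_S\models K$.

Conversely, let $\pi\models K$. If $\sigma a$ is a prefix of $\pi$, then it is not dead, so $\sigma\notin W_{1-a}$. Therefore $S=W_1\cup\{\sigma\mid\sigma1\text{ is a prefix of }\pi\}$ satisfies (2), and $\pi_S=\pi$.

Finally, let $P\in\Pi$ and $a\in\{0,1\}$. The sequence $\pi_S$ gives the atom $P(\vec x)=A_i$ the value $a$ exactly if there is a string $\sigma$ of length $i+1$, ending in $a$, with
$$\forall\tau<\sigma.\ \big(\tau1\not\sqsubseteq\sigma\lor S(\tau)\big)\land\big(\tau0\not\sqsubseteq\sigma\lor\neg S(\tau)\big).$$
By Proposition 20, this is a $\Sigma$-formula $\varphi_a(\vec x)$. The formulas $\varphi_0$ and $\varphi_1$ are complementary in every model. Introduce each $P\in\Pi$ in turn by Proposition 12. The $\Pi$-models of the resulting set are exactly the sequences $\pi_S$. ∎

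**Corollary 22.** *For a class $\mathcal C$ of interpretations of a finite set $\Pi$ of predicates on $\mathbb Z$, the following are equivalent.*

1. *$\mathcal C$ is nonempty and effectively closed.*
2. *$\mathcal C$ is the class of $\Pi$-models of a finite locally saturated LIA clause set without $\square$.*
3. *$\mathcal C$ is the class of $\Pi$-models of a finite saturated LIA clause set without $\square$.*
4. *$\mathcal C$ is the class of $\Pi$-models of a finite satisfiable LIA clause set.*

*Proof.* Theorem 21, Proposition 3 and Proposition 5 give $(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow(4)$. Given (4), compactness shows that the ground clauses over $\Pi$ entailed by the set are r.e., and that their models form $\mathcal C$. ∎

**Corollary 23.** *For every decidable relation $R$ on $\mathbb Z$, some finite satisfiable locally saturated LIA clause set forces a predicate to equal $R$. There is also a finite satisfiable locally saturated LIA clause set with no computable model.*

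*Proof.* For the first claim, let $K$ consist of $X(\vec a)$ for $\vec a\in R$ and $\neg X(\vec a)$ for $\vec a\notin R$.

For the second, let $K$ state that a set $X$ of sentence codes contains the theorems of Peano arithmetic, is closed under modus ponens, and contains exactly one of each sentence and its negation. This set of ground clauses is r.e. and satisfiable. By the Gödel–Rosser theorem [14], no complete consistent extension of Peano arithmetic is decidable. ∎

The second example is the worst possible. By Scott's basis theorem [15], every complete consistent extension of Peano arithmetic computes a member of every nonempty effectively closed class. So each model of this one clause set computes a model of every finite satisfiable LIA clause set.

In [2], the Horn construction is shown to meet the four postulates of Fermüller and Leitsch [4]: uniqueness, atom test, formula evaluation and equivalence test. For the second set of Corollary 23, no representation that specifies a single model admits an atom test, however slow. Formula evaluation therefore fails as well.

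## 4 Conclusion

Over the integers, the Horn restriction in [2] cannot be dropped. With it, a finite satisfiable saturated set has a least model definable in Presburger arithmetic. Without it, such sets realize every nonempty effectively closed class, up to auxiliary predicates (Corollary 22). The obstruction concerns all models, so neither backtracking nor a richer representation removes it. Our sets also stay saturated if inferences are restricted further, for example by testing maximality only on solutions of the constraint.

**Future Work.** Our results cover LIA only. Propositions 11 and 14 traverse an interval in finitely many unit steps, and we do not know whether finite satisfiable saturated sets over the rationals always have computable models. We have also not tried to minimize the signature. By Proposition 6, a finite satisfiable saturated set without a computable model needs at least three predicates, and the exact number is open.
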